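# Initial Bias and Convergence of Reinforcement Learning in Doubly Symmetric Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A large population plays a symmetric two-player game of common interest, and each agent revises a mixed strategy by the Cross rule. Lahkar and Seymour (2010) state that, in the continuous-time limit, the mean strategy approaches the set of Nash equilibria whenever almost all agents start fully mixed. We show that this statement is false, and we find the tail condition that repairs it. Let $T(r)$ be the proportion of agents who initially give some action probability below $e^{-r}$. If $rT(r)\to0$, every limit point of the mean is a Nash equilibrium. If $T$ is integrable, the mean converges to a single equilibrium. Both conditions are exact: every tail bound violating one of them admits a counterexample, in a fixed game with five or four actions respectively. With $T(r)=O(1/r)$, the failure can be almost as large as payoffs allow. For each $\varepsilon>0$ there are a game with payoffs in $[0,1]$ and a population that always earns at most $\varepsilon$, although at every date some action would earn at least $1-\varepsilon$. The games in these examples are necessarily non-generic.

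**Keywords:** Cross Learning; Common Interest Games; Heterogeneous Populations.
**JEL classification:** C72; C73.

## 1 Introduction

Games of common interest are among the most favorable settings for learning. If the payoff matrix of a symmetric game is itself symmetric, mean payoff rises under the replicator dynamic. Every interior trajectory then converges to a single Nash equilibrium, even if the game has a continuum of equilibria (Akin and Hofbauer, 1982; Losert and Akin, 1983). The replicator dynamic is also the continuous-time limit of the reinforcement rule of Cross (1973), as shown by Börgers and Sarin (1997). One might therefore expect a population of reinforcement learners to reach equilibrium in any such *doubly symmetric* game.

Lahkar and Seymour (2010), henceforth LS, provide a framework for testing this expectation.[^1] Their agents are randomly matched and may start with different mixed strategies. The distribution of strategies follows a continuity equation, and its mean need not follow the replicator dynamic. Theorem 7.3 of LS makes two assertions about doubly symmetric games, assuming only that the initial distribution puts no mass on the boundary of the simplex. The first is that mean payoff increases. The second is that the mean strategy approaches a set of Nash equilibria. The first assertion is correct. We show that the second is not, and we determine exactly which bounds on the tail of the initial distribution restore it.

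The relevant quantity is the proportion $T(r)$ of agents who initially give some action probability below $e^{-r}$. Informally, such an agent can persist with an inferior action for a time of order $r$. A share of about $T(t)$ may thus still be playing badly at date $t$. This share vanishes, but it can break ties between the actions used by everyone else. Its total effect on their log-odds is of order $\int T$, and its effect between dates $t$ and $2t$ is of order $tT(t)$.

We prove that these quantities give two distinct thresholds. The condition $rT(r)\to0$ ensures that all limit points are Nash equilibria (Theorem 3.1). The stronger condition $\int T<\infty$ ensures convergence to one equilibrium (Theorem 3.2). Neither can be replaced by a weaker tail bound.[^2] The first threshold is abrupt. In one $8\times8$ game, a tail below $c/r$, for any $c>0$, can keep the mean away from all equilibria forever. In larger games, the permanent gain from deviating can be almost the whole range of payoffs (Theorem 3.3).

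The closest recent work concerns other learning rules. Anagnostides et al. (2026) show that follow-the-regularized-leader can improve an objective monotonically while staying away from its stationary points. Their objective is smooth but not analytic, so it does not come from a finite game. For their Euclidean regularizer, they prove convergence in every finite potential game. Lin et al. (2026) obtain a permanent Nash gap for simultaneous regret matching in a finite common-payoff game with many players, and prove convergence when there are two players. Both constructions use auxiliary choices that are profitable at the moment but unprofitable on the cumulative record. Our outside actions are the same device. Here, however, the failure occurs in a two-player game, where the potential is quadratic. The learning rule is the standard one, and the motion comes entirely from the initial distribution.

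The population mean can also be read as a regularized learner in the sense of Mertikopoulos and Sandholm (2016), with a regularizer determined by the initial distribution. Bolte and Pauwels (2022) show that a specially chosen regularizer can prevent pointwise convergence even for a linear objective. We work with the regularizers that populations generate, and locate the boundary between convergence and its failure.

Our proof of convergence for integrable $T$ adapts the relative entropy argument behind the classical theorem. That argument does not suffice when only $rT(r)\to0$, because the mean entropy may be infinite. There we use an identity, due to the symmetry of the payoff matrix, to show that mean payoff approaches its limit at rate $o(1/t)$. All our counterexamples come from one construction, in which a small group of slow learners steers the population along a prescribed path.

Section 2 recalls the model and section 3 states the theorems. Section 4 describes the steering construction, which section 5 applies. Section 6 concludes. The longer proofs are in the appendix.

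[^1]: References to LS are to the version of October 5, 2010. A revised version appeared as Lahkar and Seymour (2013).

[^2]: These are also the tail conditions in the weak and strong laws of large numbers, although we use neither law.

## 2 The Replicator Continuity Dynamics

### 2.1 The model

Let $U=(u_{ij})$ be a symmetric $n\times n$ payoff matrix, and let $\Delta$ be the simplex of mixed strategies, with vertices $e_1,\dots,e_n$. For $p\in\Delta$ and a set $I$ of actions, write $p(I)=\sum_{i\in I}p_i$. The *Nash gap*
$$\operatorname{gap}(p)=\max_i\,(Up)_i-p\cdot Up$$
is continuous and vanishes exactly at the symmetric Nash equilibria. Exponentials of vectors are taken coordinatewise, and $|\cdot|$ is the Euclidean norm.

The initial state is a Borel probability measure $P_0$ on $\Delta$. We always assume that it is *interior*, meaning $P_0(\partial\Delta)=0$. We write $\mathbb E$ for expectation over $x\sim P_0$. An agent who starts at $x$ uses at date $t$ the strategy $X_t$ given by
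$$X_{t,i}=\frac{x_ie^{C_i(t)}}{x\cdot e^{C(t)}},\qquad \mu_t=\mathbb EX_t,\qquad \dot C=U\mu_t,\qquad C(0)=0. \tag{1}$$
These are the distributional replicator dynamics of LS (section 6). The law of $X_t$ solves their replicator continuity equation, and $\mu_t$ is the population mean. We use only (1).

Adding a constant to all payoffs leaves $X_t$ unchanged. Multiplying them by a positive constant only rescales time. We may therefore ignore the requirement of the Cross rule that payoffs lie in $[0,1]$.

### 2.2 Mean payoff

Define $\Phi(C)=\mathbb E\log(x\cdot e^C)$. This function is finite, smooth and convex, and $\mu_t=\nabla\Phi(C(t))$. Its Hessian is an average of matrices $\operatorname{diag}(z)-zz^\top$ with $z\in\Delta$, so its eigenvalues lie in $[0,1]$. In particular, (1) has a unique global solution.

Let $w_t=\mu_t\cdot U\mu_t$. By the symmetry of $U$,
$$\dot w=2\,U\mu\cdot\nabla^2\Phi\,U\mu\ \ge\ 2\,|\nabla^2\Phi\,U\mu|^2=2|\dot\mu|^2 .$$
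Thus $w_t$ increases to a limit $w_\infty$. With $D(t)=w_\infty-w_t$, the Cauchy–Schwarz inequality gives
$$|\mu_b-\mu_a|^2\le(b-a)D(a),\qquad 0\le a\le b. \tag{2}$$

### 2.3 Initial bias and limit points

Define the *bias* of a strategy, and its tail, by
$$L(x)=\max_i\log(1/x_i),\qquad T(r)=P_0(L>r).$$
Let $R_i(t)=\max_jC_j(t)-C_i(t)$ be the lag of action $i$ in cumulative payoff. Since $e^{-L}\le x\cdot e^{-R}\le1$, we have
$$e^{-L-R_i(t)}\le X_{t,i}\le e^{L-R_i(t)}. \tag{3}$$
Splitting according to whether $L>R_i(t)/2$ gives
$$\mu_{t,i}\le\tau(R_i(t)),\qquad\text{where }\ \tau(r)=T(r/2)+e^{-r/2}. \tag{4}$$
By (3) and (4), along any sequence of dates, $\mu_{t,i}\to0$ if and only if $R_i(t)\to\infty$.

**Lemma 2.1** *If $p$ is a limit point of $\mu_t$, then $(Up)_i=w_\infty$ whenever $p_i>0$. In particular, $p$ is a rest point of the replicator dynamic.*

*Proof.* Let $\mu_{t_k}\to p$ with $t_k\to\infty$, and fix $h>0$. By (2), $\mu_t\to p$ uniformly on $[t_k,t_k+h]$. If $p_i,p_j>0$, then (4) gives $|C_i-C_j|\le M$ on these intervals for large $k$, with $M$ independent of $h$. Hence $h|(Up)_i-(Up)_j|\le2M$ for every $h$. So $Up$ is constant on the support of $p$, and the constant is $p\cdot Up=w_\infty$. ■

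**Proposition 2.2** *If the replicator dynamic has finitely many rest points, then $\mu_t$ converges to a Nash equilibrium for every interior $P_0$.*

*Proof.* The set of limit points is connected, so by Lemma 2.1 it is a single point $p$. If $p_i>0$, then $C_j-C_i\le R_i$ is bounded above for each $j$. Its derivative tends to $(Up)_j-(Up)_i$, which is therefore at most zero. ■

The hypothesis holds when all principal minors of $U$ are non-zero, so the assertion of LS is true for generic games. For general games, their proof (Appendix A.4.5) combines the growth of mean payoff with the fact that its local maxima are Nash equilibria. It does not show that limit points are local maxima, and they need not be.

## 3 Convergence of the Mean

A *tail bound* is a non-increasing, right-continuous function $G:[0,\infty)\to[0,1]$ that tends to zero. Let $\mathcal P(G)$ be the class of interior distributions with $T(r)\le G(r)$ for all large $r$. Every interior distribution belongs to such a class. We call $P_0$ *smooth* if it has a $C^\infty$ density on $\operatorname{int}\Delta$.

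Two games will serve as tests:
$$U_4=\begin{pmatrix}4&4&2&1\\4&4&1&2\\2&1&0&0\\1&2&0&0\end{pmatrix},\qquad
U_5=\begin{pmatrix}4&4&2&1&5\\4&4&1&2&3\\2&1&0&0&1\\1&2&0&0&1\\5&3&1&1&4\end{pmatrix}.$$

**Theorem 3.1** *Let $G$ be a tail bound.*

1. *Suppose $rG(r)\to0$. Then, for every doubly symmetric game and every $P_0\in\mathcal P(G)$, all limit points of $\mu_t$ are Nash equilibria, and $w_\infty-w_t=o(1/t)$.*
2. *Otherwise, there is a smooth $P_0\in\mathcal P(G)$ for which the mean in the game $U_5$ has a limit point that is not a Nash equilibrium.*

**Theorem 3.2** *Let $G$ be a tail bound.*

1. *Suppose $\int_0^\infty G<\infty$. Then, for every doubly symmetric game and every $P_0\in\mathcal P(G)$, the mean converges to a single Nash equilibrium.*
2. *Otherwise, there is a smooth $P_0\in\mathcal P(G)$ for which the mean in the game $U_4$ does not converge.*

The first part of Theorem 3.2 applies whenever $\mathbb EL<\infty$. This includes populations with finitely many fully mixed types, all bounded densities, and all Dirichlet distributions. The bound $1/(r\log r)$ lies between the two thresholds. Under it the mean must approach the set of equilibria, but it need not converge.

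The last theorem shows how badly learning can fail once the first threshold is crossed.

**Theorem 3.3**

1. *There is a doubly symmetric $8\times8$ game with the following property. For every $c>0$ there is a smooth interior $P_0$, with $T(r)\le c/r$ for large $r$, such that $\inf_{t\ge0}\operatorname{gap}(\mu_t)>0$.*
2. *For every $\varepsilon\in(0,1)$ there are a doubly symmetric game with $12\lceil5/\varepsilon\rceil$ actions and payoffs in $[0,1]$, and a smooth interior $P_0$ with $T(r)=O(1/r)$, such that*
$$\mu_t\cdot U\mu_t\le\varepsilon\qquad\text{and}\qquad\max_i\,(U\mu_t)_i\ge1-\varepsilon\qquad\text{for all }t\ge0 .$$

The first parts of Theorems 3.1 and 3.2 are proved in Appendices A.2 and A.3. The remaining statements are proved in section 5.

## 4 Steering the Population

### 4.1 A class of games

We use games with three kinds of action. There are *core* actions $i=1,\dots,m$ and *steering* actions $1',\dots,m'$. There is also a finite, possibly empty, set $O$ of *outside* actions. Each $\alpha\in O$ is described by a vector $v^\alpha\in[-1,\infty)^m$. The symmetric payoff matrix is
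$$u_{ij}=4,\quad u_{ij'}=1+\delta_{ij},\quad u_{i'j'}=0,\quad u_{i\alpha}=4+v_i^\alpha,\quad u_{i'\alpha}=1,\quad u_{\alpha\beta}=4, \tag{5}$$
where $\delta_{ij}$ is the Kronecker symbol. Let $N\ge4$ be its largest entry. The game $U_4$ has $m=2$ and no outside action. The game $U_5$ adds one, with $v=(1,-1)$.

Against any opponent, every non-steering action earns at least one unit more than every steering action, and two steering actions differ by at most one unit. Steering actions are thus strictly dominated. While they last, however, the users of $i'$ give core action $i$ an advantage over the other core actions.

### 4.2 Prescribing the path of the mean

Call $\gamma:[0,\infty)\to\mathbb R^m$ *admissible* if it is an indefinite integral of a right-continuous function $\gamma'$ that has bounded variation and tends to zero. Let $V(t)$ be the total variation of $\gamma'$ on $[t,\infty)$, summed over coordinates. Write $\Pi(z)=e^z/\sum_ie^{z_i}$ for the logit map. We regard
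$$q_t=\Pi(\gamma(t))$$
as a strategy supported on the core.

**Proposition 4.1** *Consider a game of the form (5) and an admissible $\gamma$. Suppose that $0<\kappa\le1$ and $A\ge0$ satisfy*
$$\int_0^tv^\alpha\cdot q_s\,ds\le A-\kappa t\qquad\text{for all }t\ge0,\ \alpha\in O, \tag{6}$$
$$(m+1)V(0)\le\eta:=\frac{\kappa}{28N}. \tag{7}$$
*Then there is a smooth interior $P_0$ such that*
$$\|\mu_t-q_t\|_1\le\frac{\kappa}{2N}\qquad\text{for all }t\ge0, \tag{8}$$
$$T(r)\le(m+1)\,V\!\left(\frac r{2N}\right)\qquad\text{for all large }r. \tag{9}$$

A proof is given in Appendix A.4. Condition (6) makes each outside action inferior on the cumulative record. It allows that action to be superior at particular dates.

Payoffs lie in $[0,N]$, and the coordinates of $\mu_t-q_t$ sum to zero. Hence (8) implies
$$\|U\mu_t-Uq_t\|_\infty\le\frac\kappa4,\qquad|w_t-4|\le\frac\kappa2,\qquad\operatorname{gap}(\mu_t)\ge v^\alpha\cdot q_t-\kappa\quad(\alpha\in O). \tag{10}$$

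## 5 Examples

### 5.1 A $4\times4$ game: failure of convergence

*Proof of Theorem 3.2(2).* Suppose $\int G=\infty$. In $U_4$, condition (6) is vacuous. Take $\kappa=1$ and put $H(t)=\eta\,G(8t)/15$. Let $\gamma=(f,0)$, where $f(0)=0$ and
$$f'=(-1)^kH\qquad\text{on }[t_k,t_{k+1}).$$
Here $t_0=0$, and $t_{k+1}\ge t_k+1$ is chosen so large that $H(t_{k+1})\le H(t_k)/2$ and $(-1)^kf(t_{k+1})\ge k$. This is possible because $H\to0$ and $\int H=\infty$. Then
$$V(t)\le H(t)+2\sum_{t_k>t}H(t_k)\le5H(t).$$
So (7) holds, and (9) gives $T(r)\le15H(r/8)\le G(r)$ for large $r$. The path $q_t$ accumulates at both $e_1$ and $e_2$. By (8), $\|\mu_t-q_t\|_1\le1/8$, so $\mu_t$ does not converge. ■

### 5.2 A $5\times5$ game: a limit point that is not an equilibrium

*Proof of Theorem 3.1(2).* Suppose $rG(r)\not\to0$. Choose $c\in(0,1]$ and numbers $r_k$ with $r_{k+1}\ge4r_k$ and $r_kG(r_k)\ge c$. We may take $r_1$ as large as we wish. Put $\delta=c/3200$.

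Let $\gamma=(f,0)$, where $f=-\delta$ outside the intervals $J_k=[0.08\,r_k,\ 0.1\,r_k]$. On each $J_k$, let $f$ rise linearly to $\delta$ at the midpoint and return linearly to $-\delta$. In $U_5$ we have $v\cdot q_t=\tanh(f(t)/2)$.

The last interval to begin before date $t$ occupies at most $1/5$ of $[0,t]$, and the earlier ones together occupy at most $1/12$. So $f=-\delta$ on at least two thirds of $[0,t]$. Thus (6) holds with $A=0$ and $\kappa=\frac13\tanh(\delta/2)$.

The interval $J_k$ contributes $800\delta/r_k$ to the variation of $f'$. Hence $3V(0)\le c/r_1$, which gives (7) for large $r_1$. For $r_{k-1}\le r<r_k$,
$$3V(r/10)\le\frac{3200\,\delta}{r_k}=\frac c{r_k}\le G(r_k)\le G(r).$$
Since $N=5$, the distribution given by Proposition 4.1 lies in $\mathcal P(G)$. By (10), $\operatorname{gap}(\mu_t)\ge2\kappa$ at the midpoint of every $J_k$. A limit point along these dates is not a Nash equilibrium. ■

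### 5.3 Permanent disequilibrium

To stay away from equilibrium at all dates, we run a periodic path on a logarithmic clock.

**Lemma 5.1** *Consider a game of the form (5). Let $\phi:\mathbb R\to\mathbb R^m$ be smooth and $1$-periodic, and put $z(u)=\Pi(\phi(u))$. Suppose that $0<\kappa\le1$, $Q>0$ and, for every $\alpha\in O$,*
$$|v^\alpha\cdot z(u)|\le Q\quad\text{for all }u,\qquad\int_0^1v^\alpha\cdot z(u)\,du\le-2\kappa .$$
*Put $\omega=2Q/\kappa$ and $K=\max_u\|\omega^2\phi''(u)-\omega\phi'(u)\|_1$. Then, for all large $h$, Proposition 4.1 applies to*
$$\gamma(t)=\phi\big(\omega\log(1+t/h)\big),$$
*and it gives $T(r)\le2N(m+1)K/r$ for large $r$.*

*Proof.* We have $\gamma'\to0$ and $\|\gamma''(t)\|_1\le K/(h+t)^2$. Thus $V(t)\le K/(h+t)$, which gives (7) for large $h$ and the stated bound on $T$.

For (6), let $\chi$ be the primitive of $v^\alpha\cdot z-\int_0^1v^\alpha\cdot z$ that vanishes at the integers. Then $|\chi|\le Q$. With $u(s)=\omega\log(1+s/h)$, integration by parts gives
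$$\int_0^t\chi'(u(s))\,ds=\frac1\omega\left[(h+t)\chi(u(t))-\int_0^t\chi(u(s))\,ds\right]\le\frac{\kappa h}2+\kappa t .$$
Hence (6) holds with $A=\kappa h/2$. ■

*Proof of Theorem 3.3(1).* Take $m=3$ and two outside actions, with $v^1=(1,-1,0)$ and $v^2=(1,0,-1)$. This gives eight actions. Fix a smooth $1$-periodic function $f$ with $f=1$ on $[0,\frac12]$ and $\int_0^1f=-1$. For small $\delta>0$, let
$$\phi(u)=-3\delta\,\big(0,\ f(u),\ f(u+\tfrac12)\big).$$
Uniformly in $u$,
$$v^1\cdot z(u)=\delta f(u)+O(\delta^2),\qquad v^2\cdot z(u)=\delta f(u+\tfrac12)+O(\delta^2).$$
For small $\delta$, Lemma 5.1 therefore applies with $Q=2\delta\|f\|_\infty$ and $\kappa=\delta/4$. Also $\max_\alpha v^\alpha\cdot z(u)\ge\delta/2$ for every $u$. By (10), $\operatorname{gap}(\mu_t)\ge\delta/4$ for all $t$.

Finally, $\omega$ does not depend on $\delta$, so $K$ is proportional to $\delta$. Taking $\delta$ small gives $T(r)\le c/r$ for large $r$. ■

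*Proof of Theorem 3.3(2).* Let $N=\lceil5/\varepsilon\rceil$ and $m=4N$. Index both the core and the outside actions by the integers modulo $m$. Put $v_i^\alpha=N-4$ for $i\in\{\alpha,\alpha+1\}$, and $v_i^\alpha=-1$ otherwise. The game has $12N$ actions, and its largest payoff is $N$. Let
$$\phi_i(u)=\Lambda\cos2\pi(u-i/m).$$
If $mu\in[\alpha,\alpha+1]$, then one of $\alpha$ and $\alpha+1$ is within $1/2$ of $mu$. All remaining indices are at cyclic distance at least $1$. We can therefore fix $\Lambda$ so large that $z_\alpha(u)+z_{\alpha+1}(u)\ge1-\varepsilon/2$ on this interval.

By cyclic symmetry, the average of $z$ is uniform on the core. Hence
$$\int_0^1v^\alpha\cdot z(u)\,du=-1+\frac{2(N-3)}m\le-\frac12 .$$
Apply Lemma 5.1 with $\kappa=1/4$ and $Q=N$. By (10), at every date
$$w_t\le5,\qquad\max_\alpha\,(U\mu_t)_\alpha\ge N(1-\varepsilon/2)-\tfrac1{16}.$$
Dividing all payoffs by $N$ only rescales time, and gives the result. ■

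## 6 Discussion and Conclusion

Rising mean payoff does not by itself lead a population of reinforcement learners to equilibrium. Agents respond to cumulative payoffs, so an action with a poor record must stay profitable for a time comparable to the age of the process before it is adopted. If $rT(r)\to0$, the mean eventually changes so slowly that a profitable action has this much time. Otherwise a vanishing share of agents, who are still unlearning strictly dominated actions, can remove each opportunity before it is taken. In Theorem 3.3, these agents have initial mass at most $(m+1)K/h$, which can be made as small as we like.

The thresholds concern guarantees over all games and all distributions with a given tail bound. A particular heavy-tailed population may well converge, and in a generic game every interior population does. Our results also concern the deterministic limit (1), rather than a finite population with a positive step size. We have not shown that four, five and eight are the smallest numbers of actions for which the three kinds of failure occur.

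## A Appendix

In A.1–A.3, we subtract $w_\infty$ from all payoffs. Then
$$\frac d{dt}\Phi(C(t))=w_t=-D(t).$$
By Lemma 2.1, every limit point $p$ satisfies $(Up)_i=0$ on its support.

### A.1 Two identities

Define
$$B(s,t)=\Phi(C(t))-\Phi(C(s))-\mu_s\cdot\big(C(t)-C(s)\big).$$
By convexity, $B(s,t)\ge0$ for all $s$ and $t$.

**Lemma A.1** *For $a<b$, $\ \int_a^bB(s,b)\,ds\le\frac14(b-a)^2D(a)$.*

*Proof.* We have $B(s,t)=\int_s^t(w_u-\mu_s\cdot U\mu_u)\,du$. Therefore
$$\int_a^bB(s,b)\,ds=\int_a^b(u-a)w_u\,du-\iint_{a<s<u<b}\mu_s\cdot U\mu_u\,ds\,du,$$
$$\int_a^bB(s,a)\,ds=-\int_a^b(b-u)w_u\,du+\iint_{a<u<s<b}\mu_s\cdot U\mu_u\,ds\,du .$$
The double integrals are equal, because $U$ is symmetric. Adding, and using the monotonicity of $w$, gives
$$\int_a^b\big[B(s,a)+B(s,b)\big]ds=\int_a^b(2u-a-b)\,w_u\,du\le\tfrac14(b-a)^2(w_b-w_a).$$
Now use $B(s,a)\ge0$ and $w_b-w_a\le D(a)$. ■

Let $p$ be a limit point with support $I$. Write $\hat X_t$ for $X_t$ conditioned on $I$, and $\mathrm{KL}$ for relative entropy. For dates $a<b$, put
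$$Z(t)=\Phi(C(t))-p\cdot C(t),\qquad d=R(a)-R(b),\qquad Y=\log\frac{X_b(I)}{X_a(I)} .$$
By the symmetry of $U$,
$$Z(a)-Z(b)=\int_a^b\big(D(t)+\mu_t\cdot Up\big)\,dt. \tag{11}$$
The vector $d$ differs from $C(b)-C(a)$ by the same constant in each coordinate. Hence $X_{b,i}=X_{a,i}e^{d_i}/(X_a\cdot e^d)$, and
$$Y=\log(\hat X_a\cdot e^d)-\log(X_a\cdot e^d). \tag{12}$$
In particular, $Y$ is bounded for fixed $a$ and $b$.

**Lemma A.2** *Consider a sequence of pairs $a<b$ with $\mu_a\to p$. Suppose that $R_i(a),R_i(b)\le M$ for all $i\in I$, with $M$ fixed. Then*
$$\int_a^b\big(D(t)+\mu_t\cdot Up\big)\,dt+\mathbb E\,\mathrm{KL}(\hat X_a\|\hat X_b)=\mathbb EY+o(1).$$

*Proof.* We have $\mathrm{KL}(\hat X_a\|\hat X_b)=\log(\hat X_a\cdot e^d)-\hat X_a\cdot d$. By (12),
$$Z(b)-Z(a)=\mathbb E\log(X_a\cdot e^d)-p\cdot d=\mathbb E\,\mathrm{KL}(\hat X_a\|\hat X_b)-\mathbb EY+(\mathbb E\hat X_a-p)\cdot d .$$
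The last term involves only coordinates in $I$, where $|d_i|\le M$. It tends to zero, because $\mathbb E\|\hat X_a-X_a\|_1=2(1-\mu_a(I))\to0$ and $\mu_a\to p$. Now apply (11). ■

### A.2 Proof of Theorem 3.1(1)

We have $rT(r)\to0$. Hence $r\tau(r)$ is bounded and tends to zero. We first prove that $tD(t)\to0$. This is trivial if $D$ ever vanishes, so assume $D>0$.

We claim that, for every $\sigma>0$,
$$D\big(t+\sigma/D(t)\big)\le\tfrac12D(t)\qquad\text{for all large }t. \tag{13}$$
Suppose not. Then there are $\sigma>0$ and $t_k\to\infty$ such that, with $h_k=1/D(t_k)\to\infty$,
$$\frac1{2h_k}\le D(t)\le\frac1{h_k}\qquad\text{on }[t_k,\ t_k+\sigma h_k]. \tag{14}$$
Steps 1–3 derive a contradiction from Lemma A.2.

*Step 1: actions that are not tied with the support are rarely played.* By (2), the paths $u\mapsto\mu_{t_k+uh_k}$ are equicontinuous on $[0,\sigma]$. Pass to a subsequence along which they converge uniformly to a path $p^u$. Each $p^u$ is a limit point of the mean.

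Choose $u_0$ to maximize the number of non-zero coordinates of $(p^u,Up^u)$. Near $u_0$, these coordinates keep their signs, and by maximality the others stay zero. So all signs are constant on a closed interval $J\subset[0,\sigma]$ of some length $3\ell>0$. For $u\in J$, let $I$ be the support of $p^u$, and let $S=\{j:(Up^u)_j\ne0\}$.

There are constants $M,c>0$ such that, for large $k$, the following hold on $t_k+h_kJ$:

- $R_i\le M$ for every $i\in I$;
- for $i\in I$ and $j\in S$, the derivative of $C_j-C_i$ has constant sign and absolute value at least $c$.

Let $W_k$ be the middle third of this interval. Since $C_j-C_i\le R_i\le M$ at both ends of $t_k+h_kJ$, we have $R_j\ge C_i-C_j\ge c\ell h_k-M$ on $W_k$. By (4),
$$\int_{W_k}\mu_{t,j}\,dt\le\ell h_k\,\tau(c\ell h_k-M)\longrightarrow0\qquad(j\in S). \tag{15}$$

*Step 2: a bound on later lags.* Let $b=b_k$ be the right endpoint of $W_k$. By Lemma A.1 and (14), $\int_{W_k}B(s,b)\,ds\le\ell^2h_k/4$. Hence some $a=a_k$ in the first half of $W_k$ satisfies $B(a,b)\le\ell/2$.

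Pass to a subsequence with $\mu_a\to p$. Then $p=p^u$ for some $u\in J$. We use the notation of A.1 for this $p$. By (14) and (15),
$$\frac\ell4\le\int_a^bD(t)\,dt\le\ell,\qquad\int_a^b\mu_t\cdot Up\,dt\to0 .$$
Lemma A.2 therefore gives
$$\liminf_k\mathbb EY\ge\ell/4. \tag{16}$$

By definition, $B(a,b)=Z(b)-Z(a)+(p-\mu_a)\cdot d$. Rearranging,
$$\mu_a\cdot R(b)=B(a,b)+\big[Z(a)-Z(b)\big]-p\cdot d+\mu_a\cdot R(a).$$
The first term on the right is at most $\ell/2$, the second is bounded by (11), and $|p\cdot d|\le M$. By (4), the last term is at most $n\sup_rr\tau(r)$. So there is a constant $M'$ such that
$$2n\,\mu_{a,j}\,R_j(b)\le M'\qquad\text{for all }j\text{ and all large }k. \tag{17}$$

*Step 3: an upper bound on $\mathbb EY$.* For $j\notin I$, let $A_j$ be the event $\{X_{a,j}\ge1/(2n)\}$. Its probability is at most $\pi_j:=2n\mu_{a,j}$, and $\pi_j\to0$.

Outside the union of these events, $X_a(I)\ge1/2$. There $Y\le-\log X_a(I)\le2(1-X_a(I))$, and the expectation of this bound tends to zero.

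On $A_j$ we have two bounds. By (3), $Y\le-\log X_a(I)\le L+M$. By (12),
$$Y\le M-\log X_{a,j}-d_j\le M+\log(2n)+R_j(b).$$
Using (17), and substituting $r=u/\pi_j$, we obtain
$$\begin{aligned}\mathbb E\big[Y^+\mathbf 1_{A_j}\big]&\le\pi_j\big(M+\log(2n)\big)+\int_0^{R_j(b)}\min\{\pi_j,\,T(r)\}\,dr\\&\le o(1)+\int_0^{M'}\min\Big\{1,\ \frac{T(u/\pi_j)}{\pi_j}\Big\}\,du .\end{aligned}$$
Because $rT(r)\to0$, the integrand tends to zero for each $u>0$. So the integral tends to zero, by dominated convergence. Thus $\limsup_k\mathbb EY\le0$. This contradicts (16) and proves (13).

*Step 4: the rate.* For large $k$, let $s_k$ be the first date at which $D=2^{-k}$. By (13), $s_{k+1}\le s_k+\sigma2^k$ for large $k$, so $s_k\le\sigma2^k+O(1)$. On $[s_k,s_{k+1}]$ we have
$$tD(t)\le2^{-k}s_{k+1}\le2\sigma+o(1).$$
Since $\sigma$ is arbitrary, $tD(t)\to0$.

*Step 5: limit points are equilibria.* Now let $t_k\to\infty$ be any sequence with $\mu_{t_k}\to p$, and fix $\lambda>1$. By (2) and Step 4, $\mu_t\to p$ uniformly on $[t_k,\lambda t_k]$. Take $i$ with $p_i>0$ and any action $j$. Let $\bar u$ be the difference between the largest and smallest payoffs. Then
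$$R_i(\lambda t_k)\ge C_j(\lambda t_k)-C_i(\lambda t_k)\ge-\bar u\,t_k+(\lambda-1)\,t_k\big((Up)_j-o(1)\big).$$
The left side is bounded, so $(Up)_j\le\bar u/(\lambda-1)$. Letting $\lambda\to\infty$ gives $(Up)_j\le0=p\cdot Up$. ■

### A.3 Proof of Theorem 3.2(1)

Now $\mathbb EL<\infty$ and $\int\tau<\infty$. Since $G$ is monotone and integrable, $rG(r)\to0$. Let $p$ be a limit point, with support $I$. By Theorem 3.1(1), all coordinates of $Up$ are at most zero. Put $S=\{j:(Up)_j<0\}$.

Suppose $\mu_t\not\to p$. Choose $\delta>0$ so small that $|\mu_t-p|>\delta$ at arbitrarily late dates. By reducing $\delta$, we may also assume that, for some $c>0$, every $y\in\Delta$ with $|y-p|\le\delta$ satisfies
$$y_i\ge p_i/2,\qquad(Uy)_i-(Uy)_j\ge c\qquad(i\in I,\ j\in S).$$
Take $a=a_k\to\infty$ with $\mu_a\to p$. Let $b=b_k$ be the first later date at which $|\mu_b-p|=\delta$.

On $[a,b]$, the lags $R_i$ with $i\in I$ are bounded by a constant $M$. For $j\in S$, it follows that $R_j(t)\ge R_j(a)-M+c(t-a)$. Also $R_j(a)\to\infty$, since $p_j=0$. By (4),
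$$\int_a^b\mu_{t,j}\,dt\le\frac1c\int_{R_j(a)-M}^\infty\tau(r)\,dr\longrightarrow0 .$$
Thus $\int_a^b\mu_t\cdot Up\,dt\to0$, and Lemma A.2 becomes
$$\int_a^bD(t)\,dt+\mathbb E\,\mathrm{KL}(\hat X_a\|\hat X_b)+\mathbb E\log\frac1{X_b(I)}=\mathbb E\log\frac1{X_a(I)}+o(1).$$
The variable $\log(1/X_a(I))$ tends to zero in probability. By (3), it lies between $0$ and the integrable variable $L+M$. So the right side tends to zero.

Each term on the left is non-negative, and so also tends to zero. The third gives $\mu_b(I)\to1$. The second gives $\mathbb E\|\hat X_a-\hat X_b\|_1\to0$, by Pinsker's inequality. Together these imply $\mu_b-\mu_a\to0$, contrary to the choice of $b$. ■

### A.4 Proof of Proposition 4.1

We create cohorts of agents who use a steering action until a designated date. The bias needed for this depends on the path of play, so we choose it by a fixed point argument.

#### A.4.1 The population

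Let $\beta_i$ be the finite signed measure on $(0,\infty)$ with $\beta_i((t,\infty))=\gamma_i'(t)$. Define non-negative measures $\nu_i=\beta_i+\sum_j|\beta_j|$. Then
$$\nu_i((t,\infty))=\gamma_i'(t)+V(t),\qquad\sum_i\nu_i((t,\infty))\le(m+1)V(t)\le\eta. \tag{18}$$
Fix $0<\theta\le\eta/4$ so small that
$$\frac{\theta e^A}{(1-\theta)\,q_{0,1}}<\frac{\eta\kappa}{4N}. \tag{19}$$
Let $a\in\operatorname{int}\Delta$ equal $(1-\theta)q_0$ on the core, and spread the remaining mass $\theta$ evenly over the other actions.

Let $\mathcal K$ be the set of functions $\rho:[0,\infty)\to\mathbb R^m$ with $\rho(0)=0$ and
$$\tfrac12(t-s)\le\rho_i(t)-\rho_i(s)\le N(t-s)\qquad(s\le t).$$
This set is non-empty, convex, and compact for locally uniform convergence.

Given $\rho\in\mathcal K$, form a population $P^\rho$ as follows. Agents of *type* $(i,s)$ have mass $\nu_i(ds)$ and weight vector $a+e^{\rho_i(s)}e_{i'}$. All remaining agents are *ordinary* and have weight vector $a$. Each agent multiplies its weights coordinatewise by $e^\zeta$ and normalizes them. Here $\zeta$ is independent of the type and has a fixed $C^\infty$ density supported in $[-\theta,\theta]^n$.

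The distribution $P^\rho$ is interior. In the coordinates $\log(x_j/x_n)$, it is a convolution with a compactly supported $C^\infty$ density, so it is smooth. Ordinary agents have bounded bias, and type $(i,s)$ has bias at most $Ns+O(1)$. Hence (18) gives (9) for every $\rho\in\mathcal K$.

#### A.4.2 Choice of the biases

Let $C$ solve (1) for $P^\rho$, and define
$$y_{t,j}=\frac{a_je^{C_j(t)}}{a\cdot e^{C(t)}},\qquad\tilde\rho_i(t)=\log\big(a\cdot e^{C(t)}\big)-C_{i'}(t).$$
Steering actions are dominated by all other actions, so their total weight in $y_t$ is at most $\theta$. By the payoff comparisons in section 4.1,
$$\tfrac12\le(1-\theta)-\theta\le\frac d{dt}\tilde\rho_i(t)=(y_t-e_{i'})\cdot U\mu_t\le N .$$
Also $\tilde\rho(0)=0$. Thus $\tilde\rho\in\mathcal K$.

The map $\rho\mapsto\tilde\rho$ is continuous. Indeed, if $\rho^k\to\rho$, the corresponding maps $\nabla\Phi$ converge pointwise, by dominated convergence. They are $1$-Lipschitz, so they converge locally uniformly. By Gronwall's inequality, so do the solutions of (1).

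The Schauder–Tychonoff theorem states that a continuous self-map of a non-empty compact convex subset of a Hausdorff locally convex space has a fixed point. Take a fixed point $\rho=\tilde\rho$, and set $P_0=P^\rho$.

#### A.4.3 Use of the steering actions

At the fixed point, $y_{t,i'}=a_{i'}e^{-\rho_i(t)}\le\theta e^{-t/2}$. Without the factor $e^\zeta$, an ordinary agent would play $y_t$ at date $t$, and an agent of type $(i,s)$ would play
$$(1-\lambda)y_t+\lambda e_{i'},\qquad\lambda=\frac1{1+e^{\rho_i(t)-\rho_i(s)}} .$$
Since $\rho\in\mathcal K$, we have $|\lambda-\mathbf 1_{\{t<s\}}|\le e^{-|t-s|/2}$.

Including $e^\zeta$ multiplies each probability by a number between $e^{-2\theta}$ and $e^{2\theta}\le1+4\theta\le2$. Averaging over the population, we obtain
$$\|\mu_t-y_t\|_1\le2\eta+4\theta,\qquad\mu_t(O)\le2y_t(O), \tag{20}$$
$$\big|\mu_{t,i'}-\nu_i((t,\infty))\big|\le2\theta e^{-t/2}+2\int e^{-|t-s|/2}\,\nu_i(ds).$$
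Integrating the last inequality and using (18) gives
$$\left|\int_0^t\mu_{s,i'}\,ds-\big(\gamma_i(t)-\gamma_i(0)\big)-\int_0^tV(s)\,ds\right|\le4\theta+8\eta\le9\eta. \tag{21}$$

#### A.4.4 The mean follows the prescribed path

By (19), the inequality
$$y_t(O)\le\frac{\eta\kappa}{4N}\,e^{-\kappa t/2} \tag{22}$$
is strict at $t=0$. Suppose that it holds on $[0,t^*]$, and let $t\le t^*$. By (20), $\int_0^t\mu_s(O)\,ds\le\eta/N$.

For a core action $i$, (5) shows that $\dot C_i$ equals $\mu_{t,i'}+\sum_\alpha v_i^\alpha\mu_{t,\alpha}$ plus a term independent of $i$. Since $|v_i^\alpha|\le N$, it follows from (21) that $C_i(t)$ differs from $\gamma_i(t)-\gamma_i(0)$ by a term independent of $i$ and an error of at most $10\eta$.

The logit map satisfies $\|\Pi(z)-\Pi(z')\|_1\le\|z-z'\|_\infty$. To see this, note that the $\ell_1$ norm of its derivative in a direction $\xi$ is the mean absolute deviation of $\xi$ under $\Pi(z)$, which is at most $\|\xi\|_\infty$. So $y_t$, conditioned on the core, is within $10\eta$ of $q_t$.

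The weight of $y_t$ off the core is at most $\theta+\eta/16$. Hence
$$\|\mu_t-q_t\|_1\le(2\eta+4\theta)+2(\theta+\eta/16)+10\eta\le14\eta=\frac\kappa{2N}.$$
This is (8) on $[0,t^*]$.

The first inequality in (10) therefore holds on this interval. It gives $\dot C_\alpha-\dot C_1\le v^\alpha\cdot q_t+\kappa/2$ for $\alpha\in O$. By (6), $C_\alpha(t)-C_1(t)\le A-\kappa t/2$. Consequently
$$y_t(O)\le\sum_{\alpha\in O}\frac{a_\alpha}{a_1}\,e^{C_\alpha(t)-C_1(t)}\le\frac{\theta e^A}{(1-\theta)\,q_{0,1}}\,e^{-\kappa t/2}.$$
By (19), inequality (22) is thus strict at $t^*$. There is then no first date at which it holds with equality. So (22), and with it (8), holds for all $t\ge0$. ■

## References

[1] Akin, E., Hofbauer, J., 1982. Recurrence of the unfit. *Mathematical Biosciences* 61, 51–62.

[2] Anagnostides, I., Panageas, I., Patris, N., Sandholm, T., 2026. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004.

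[3] Bolte, J., Pauwels, E., 2022. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming* 195, 553–603.

[4] Börgers, T., Sarin, R., 1997. Learning through reinforcement and replicator dynamics. *Journal of Economic Theory* 77, 1–14.

[5] Cross, J.G., 1973. A stochastic learning model of economic behavior. *Quarterly Journal of Economics* 87, 239–266.

[6] Lahkar, R., Seymour, R.M., 2010. Reinforcement learning in evolutionary games. Working paper, October 5.

[7] Lahkar, R., Seymour, R.M., 2013. Reinforcement learning in population games. *Games and Economic Behavior* 80, 10–38.

[8] Lin, T., Qian, Q., Shi, Y., Li, J., 2026. Does regret matching converge in potential games? arXiv:2612.30801.

[9] Losert, V., Akin, E., 1983. Dynamics of games and genes: discrete versus continuous time. *Journal of Mathematical Biology* 17, 241–251.

[10] Mertikopoulos, P., Sandholm, W.H., 2016. Learning in games via reinforcement and regularization. *Mathematics of Operations Research* 41, 1297–1324.
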